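# The price of noisy meters in the maintenance of rarely failing automated DR devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utility that runs a demand response (DR) program often cannot see which of its automated DR devices (ADRs) have failed, and must dispatch repair crews on the evidence of noisy meter readings. Abad and Iyengar proposed a Whittle-index policy for this problem. In their simulations it falls a few percent short of benchmarks that observe the device states. In this paper, we show that when failures are rare, no policy can recover a constant fraction of this shortfall. We consider $D$ initially working ADRs, $M$ crews and a failure probability $p\to0$. The readings are independent and of bounded informativeness, repair costs are bounded, and the discount horizon is proportional to $1/p$. The load $pD/M$ is bounded away from zero and asymptotically at most one. We prove that the relative shortfall of the optimal policy is

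$$(1+o(1))\,\bar\psi\,\frac pI\,\log\frac{D}{1+|M-pD|+pM},$$

where $I$ is the harmonic mean of the Kullback–Leibler divergences of the meters and $\bar\psi$ is an explicit queueing factor. The Whittle-index policy with exact beliefs attains this bound. At critical load, the coefficient of $(p/I)\log(1/p)$ is a ratio of Gamma functions when $M$ is fixed. It equals $2$ when $M\ge 1/p$, which is twice its value below critical load.

## Nomenclature

*Indices*

- $t$: index of DR events
- $\kappa$: index of ADRs

*Constants and parameters*

- $D,\ M$: numbers of ADRs and of crews
- $p,\ q,\ L$: failure probability, $q=1-p$, and $L=\log(1/p)$
- $\beta=q^a$: discount factor
- $\lambda,\ c_\kappa$: savings per event from a working ADR, and cost of a visit
- $\theta,\ w$: $\theta=1-\beta q$, and the expected lifetime savings $w=\lambda/\theta$
- $s,\ S$: spare capacity $s=M-pD$, and $S=1+|s|+pM$
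- $I_\kappa,\ I$: divergence of meter $\kappa$, and $1/I=D^{-1}\sum_\kappa 1/I_\kappa$
- $\ell,\ h$: $\ell=\lfloor (pD/I)\log(D/S)\rfloor$, and $h=\lceil ML\rceil$

*Variables*

- $b_{\kappa t},\ R_{\kappa t}$: belief that ADR $\kappa$ works, and the odds $R=(1-b)/b$
- $Y_t,\ N_t$: numbers of working and of failed ADRs during event $t$
- $W_t$: number of crews wasted before event $t$

*Functions*

- $Q_{\kappa0},\ Q_{\kappa1}$: densities of the readings of a failed and of a working ADR
- $V^\pi,\ \Omega^\pi$: discounted profit and discounted waste of policy $\pi$

## I. Introduction

Automated DR devices reduce a customer's consumption when the utility signals a DR event. Many of them cannot report their own failures, so the utility has to infer failures from meter readings. Abad and Iyengar [1] modeled the dispatch of $M$ crews among $D$ such devices as a restless bandit problem, and proposed the index policy of Whittle [2]. They could not compute the optimal policy. They therefore compared their policy with two better informed benchmarks. The *full information* benchmark sees every state before it acts, and the *slow information* benchmark sees every state after each event. At moderate noise levels they reported a gap of at most 3.95% to the second benchmark.

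This gap has two possible sources. The index policy may schedule badly, or the readings may not contain enough information. In this paper we separate the two when failures are rare and the crews can keep up with them. The precise assumptions are (A1)–(A3) in Section II. We show that, to leading order, the whole gap is due to missing information. Under any policy, $D$ metered ADRs are worth at most as much as $D-(1-o(1))\ell$ fully observed ADRs. Under the Whittle-index policy with exact beliefs, they are worth at least as much as $D-(1+o(1))\ell$ fully observed ADRs. The meters and the repair costs may differ between devices, and $M$ may be fixed or grow at any rate.

For a single ADR, the problem is a recurrent form of Shiryaev's detection problem [3]. Its delay is governed by the Kullback–Leibler divergence [4], [5]: the odds of failure start near $p$ and grow at exponential rate $I$. This suggests a delay of $L/I$ events and a relative gap of $pL/I$. Work on many data streams has treated limits on sampling, surveyed in [6], and compound error constraints. The closest model is that of Chen and Li [7]. They find an optimal rule for permanently deactivating streams with separate change points, subject to a bound on the false non-discovery rate. Their alarms do not compete for a server. In our problem, a crew sent on a false alarm is unavailable for a real repair.

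We show that this competition changes the leading constant. The value $pL/I$ is correct when the load $pD/M$ stays away from one. At critical load, $pD=M$, it is multiplied by $2$ if $M\ge1/p$. If $M$ is fixed, it is multiplied by a ratio of Gamma functions, which equals $8/(3\pi)$ when $\beta=(1-p)^2$. The experiments in [1] use $D=100$, $M=5$, $p=0.05$ and $\beta=0.9\approx(1-p)^2$, so they are exactly at critical load. Our results are asymptotic, however, and do not certify a numerical gap at $p=0.05$.

Known guarantees for restless bandits include asymptotic optimality as the number of arms grows with the arm dynamics held fixed [8], [9], and constant-factor approximations [10]. They compare policies that have the same information. Critically loaded repair systems with observable failures have been studied through diffusion limits [11], [12]. These limits resolve the number of failed devices on the scale $\sqrt D$, whereas for fixed $M$ the effect that we measure has order $\log D$. To the best of our knowledge, the cost of noisy observations in such a system has not been determined before.

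Our proofs count wasted crews and use a full information value function as a potential. The use of a value function in this way is the standard verification argument of dynamic programming. The accounting of unused service, and the exponential test function in Lemma 4, follow the drift and transform methods of queueing theory [13], [14]. The new steps are a set of estimates showing that the gap depends only on the backlog at which crews are wasted, and a determination of that backlog.

## II. ADR maintenance problem

In this section we describe the model of [1] and bound the Whittle index of a single ADR.

### A. Model and assumptions

All ADRs are known to work during event $0$. To each ADR $\kappa$ and each time $t\ge1$ we attach a coin that shows heads with probability $p$, a *failed reading* with density $Q_{\kappa0}$, and a *working reading* with density $Q_{\kappa1}$. All these variables are independent. Time step $t$ has three parts.

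1. Each working ADR whose coin shows heads fails.
2. The utility visits at most $M$ ADRs. A visit to ADR $\kappa$ costs $c_\kappa$ and leaves it working.
3. Event $t$ takes place. Each working ADR earns $\lambda$, and each meter reports the reading that matches the state of its ADR.

The visits at time $t$ depend on the history $\mathcal H_t$, which consists of earlier readings, earlier visits and their findings, and any independent randomization. We write $\mathcal F_t$ for the $\sigma$-field generated by this randomization and by all coins and readings up to time $t$, whether observed or not.

Let $\xi=\log(Q_{\kappa0}/Q_{\kappa1})$ be the log-likelihood ratio of a reading. We let $p\to0$ and make the following assumptions.

- **(A1)** $\beta=(1-p)^a$ and $0\le c_\kappa\le\bar c$, where $a,\lambda,\bar c>0$ are fixed.
- **(A2)** The positive integers $D$ and $M$ satisfy $0<\liminf pD/M\le\limsup pD/M\le1$.
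- **(A3)** The densities are positive, $\int\sqrt{Q_{\kappa0}Q_{\kappa1}}\le\alpha$ for a fixed $\alpha<1$, and $\int\xi^2Q_{\kappa0}$ is bounded uniformly in $\kappa$ and $p$.

All statements are for sufficiently small $p$. The letter $C$ denotes a constant that may change from line to line. Constants and $o(\cdot)$ terms are uniform in $\kappa$, $t$ and the policy. We write $x\asymp y$ if $x/y$ is bounded above and away from zero.

Let $I_\kappa=\int\xi\,Q_{\kappa0}$, and let $\Xi_k$ denote the sum of $\xi$ over $k$ failed readings of ADR $\kappa$. A failed reading has $\mathbb E e^{-\xi/2}\le\alpha$. Hence

$$2\log(1/\alpha)\le I_\kappa\le C,\qquad \mathbb P(\Xi_k<x)\le e^{x/2}\alpha^k. \tag{1}$$

The assumptions also give

$$1-\beta\asymp\theta\asymp p,\qquad pM\le S\le 3M,\qquad L-C\le\log(D/S)\le2L+C,\qquad \ell\asymp h=o(D).$$

Let $b_{\kappa t}$ be the probability, given $\mathcal H_t$, that ADR $\kappa$ works just before the visits at time $t$. By Bayes' rule, the odds of failure start at $R_{\kappa1}=p/q$ and satisfy

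$$R_{\kappa,t+1}=\begin{cases}p/q&\text{if $\kappa$ is visited at time } t,\\ (R_{\kappa t}e^{\xi_{\kappa t}}+p)/q&\text{otherwise,}\end{cases} \tag{2}$$

where $\xi_{\kappa t}$ is the value of $\xi$ at the reported reading.

### B. Bounds on the Whittle index

The Whittle index $\mu_\kappa(b)$ is the smallest subsidy $\mu\ge0$ for doing nothing at which doing nothing is optimal for ADR $\kappa$, taken alone, in belief state $b$. Define the decreasing function

$$\bar b_\kappa(\mu)=\frac{(1-\beta)(w-c_\kappa-\mu)}{\lambda+c_\kappa+\mu}.$$

The next lemma shows that a positive index determines the belief up to a logarithmic factor, whatever the meter.

**Lemma 1.** *Let $b\in(0,1)$ and $\mu=\mu_\kappa(b)$. Then $\mu\le w-c_\kappa$ and $b\ge\bar b_\kappa(\mu)$. If $\mu>0$, then also $b\le C\,\bar b_\kappa(\mu)\log\frac1{pb}$.*

*Proof.* A subsidy $\mu$ is equivalent to a visit cost $c'=c_\kappa+\mu$. Consider any $c'\in[0,w]$, and let $V$ be the value function for this cost. It is convex in $b$ and continuous in $c'$.

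A visit has value $B=\lambda-c'+\beta V(q)$ in every belief state. Thus $V\ge B$ and $V(1)=B+c'$. Visiting once and never again shows that $B\ge w-c'\ge0$, and so $V(0)=B$.

Each spell of operation earns $w$ in expectation, discounted to its start. The expected discounted number of successful repairs is at most $1+p/(1-\beta)\le C$. Hence $V(b)\le wb+C(w-c')$, and in particular

$$w-c'\le B\le C(w-c'). \tag{3}$$

When $c'=w$, never visiting earns $wb$ and is therefore optimal. This proves that $\mu_\kappa(b)\le w-c_\kappa$.

Now take $c'=c_\kappa+\mu_\kappa(b)$, so that doing nothing is optimal at $b$. The next belief has mean $qb$, and convexity gives $V(x)\le B+c'x$. Hence $B\le\lambda b+\beta(B+c'qb)$. Together with (3), this gives $b\ge\bar b_\kappa(\mu)$.

Suppose that $\mu>0$. By continuity in the subsidy, a visit is also optimal at $b$. Therefore $B\ge\lambda b+\beta B$, that is, $\lambda b\le(1-\beta)B$. By convexity, $V=B$ on $[0,b]$.

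Take the optimal policy that visits whenever a visit is optimal. Start its belief at $1$, and run it on an ADR that in fact works with probability $b$. If the ADR works, the policy earns $B+c'$. Otherwise it earns $B\,\mathbb E\beta^\tau$, where $\tau$ is the time until its first visit. In the second case its odds after $k+1$ events without a visit are at least $pe^{\Xi_k}$, and it visits whenever they reach $1/b$. So (1) gives $\mathbb E\tau\le C\log\frac1{pb}$. It follows that

$$B=V(b)\ge B+bc'-C(1-\beta)B\log\tfrac1{pb}.$$

Adding the resulting bound on $bc'$ to the bound on $\lambda b$, and using (3), completes the proof. ∎

## III. ADR repair scheduling problem

The profit $V^\pi$ of a policy $\pi$ is the expected discounted sum of its savings less its costs, starting from event $0$. Let $V^*=\sup_\pi V^\pi$. The Whittle-index policy visits the ADRs with the $M$ largest positive indices, or all those with positive index if there are fewer than $M$. Ties are broken arbitrarily. We denote its profit by $V^{\rm W}$.

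A crew is *wasted* if it is idle or visits a working ADR. Let $W_t$ be the number of crews wasted at time $t$, and let

$$\Omega^\pi=\sum_{t\ge1}\beta^t\,\mathbb EW_t .$$

The following consequence of Lemma 1 is the only property of the index that we use.

**Corollary 1.** *Let $p^2\le\varepsilon=o(1)$. Under the Whittle-index policy, $\mathbb E[W_t\mid\mathcal H_t]\le CLM\varepsilon$ whenever at least $M$ ADRs have $b_{\kappa t}\le\varepsilon$.*

*Proof.* Choose $M$ such ADRs. Since $\bar b_\kappa(0)\ge1/C>\varepsilon$, their indices are positive, and no crew is idle. Let $\mu$ be the smallest of these $M$ indices, attained by ADR $\kappa$. Any visited ADR $\kappa'$ has an index $\mu'\ge\mu$. Hence

$$\bar b_{\kappa'}(\mu')\le\bar b_{\kappa'}(\mu)\le C\,\frac{(1-\beta)(w-c_\kappa-\mu+\bar c)}{\lambda+c_\kappa+\mu}\le C\big(\bar b_\kappa(\mu)+p^2\big)\le C\varepsilon .$$

For the third inequality, distinguish whether $w-c_\kappa-\mu\ge\bar c$. If it is not, the numerator is $O(p)$ and the denominator has order $1/p$.

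By Lemma 1, the belief of $\kappa'$ is either at most $\varepsilon$ or at most $C\varepsilon\log(p^{-3})$. The sum of the beliefs of the visited ADRs is $\mathbb E[W_t\mid\mathcal H_t]$. ∎

### A. Full information benchmark

For a function $f$ on the nonnegative integers, let $Pf(y)=\mathbb Ef(\mathrm{Bin}(y,q)+M)$.

**Lemma 2.** *For any fleet size and any policy, with or without full information,*

$$f(Y_0)=\sum_{t\ge0}\beta^t\,\mathbb E(f-\beta Pf)(Y_t)+\sum_{t\ge1}\beta^t\,\mathbb E\big[f(Y_t+W_t)-f(Y_t)\big]. \tag{4}$$

*Proof.* Given $\mathcal F_t$, the variable $Y_{t+1}+W_{t+1}$ is distributed as $\mathrm{Bin}(Y_t,q)+M$. Thus $\mathbb EPf(Y_t)=\mathbb Ef(Y_{t+1}+W_{t+1})$, and the sums telescope. ∎

The choice $f(y)=y$ gives

$$\theta\sum_{t\ge0}\beta^t\,\mathbb EY_t=Y_0+\frac{\beta M}{1-\beta}-\Omega^\pi. \tag{5}$$

The visits cost at most $\bar cM/(1-\beta)=O(wM)$ in total. Therefore

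$$V^\pi=w\Big(D+\frac{\beta M}{1-\beta}-\Omega^\pi+O(M)\Big). \tag{6}$$

Now consider $K\le D$ fully observed ADRs, and repair as many as possible at each step. The number of working ADRs is the Markov chain

$$Z^K_0=K,\qquad Z^K_{t+1}=\min\{K,\ \mathrm{Bin}(Z^K_t,q)+M\}.$$

It wastes crews only when $Z^K_t=K$. Let $\Omega_K$ be its discounted waste, and put $\omega(K)=D-K+\Omega_K$.

The transition kernel of this chain is stochastically monotone. By induction, $Y_t$ is stochastically smaller than $Z^K_t$ under every policy for $K$ ADRs. So the optimal full information profit of any $K$ of the ADRs is

$$V^{\rm full}(K)=w\Big(D+\frac{\beta M}{1-\beta}-\omega(K)+O(M)\Big). \tag{7}$$

Let $V^{\rm slow}$ be the optimal slow information profit of all $D$ ADRs.

**Lemma 3.** *For $0\le K'\le K\le D$,*

$$K-K'\le\omega(K')-\omega(K)\le\frac{\theta}{1-\beta}\,(K-K').$$

*Moreover, $V^{\rm slow}=V^{\rm full}(D)-O(M/p)$.*

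*Proof.* Couple $Z^K$ and $Z^{K-1}$ by using the same coins for the ADRs that they share. Their difference stays in $\{0,1\}$. It starts at $1$, and from $1$ it stays at $1$ with probability at least $q$. So its mean at time $t$ lies in $[q^t,1]$. The first claim now follows from (5).

With slow information, visit $\min\{M,N_t\}$ of the ADRs that were seen to be failed during event $t$. Put $\hat Y_t=\min\{D,Y_t+M\}$. Then

$$\hat Y_{t+1}=\min\{D,\ \hat Y_t-\mathrm{Bin}(Y_t,p)+M\}.$$

Since $Y_t\le\hat Y_t$, induction shows that $\hat Y_t$ is stochastically larger than $Z^D_t$. Thus $\mathbb EY_t\ge\mathbb EZ^D_t-M$, which proves the second claim. ∎

We next relate the waste to the time spent at a small backlog. Write $Z=Z^D$ and $\Omega=\Omega_D=\omega(D)$, and define

$$T(j)=\sum_{t\ge0}\beta^t\,\mathbb P(Z_t\ge D-j),\qquad\Theta_\eta=\sum_{t\ge0}\beta^t\,\mathbb Ee^{-\eta(D-Z_t)}.$$

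By stochastic domination, $\sum_t\beta^t\,\mathbb P(N_t\le j)\le T(j)$ under every policy.

**Lemma 4.** *For integers $j\asymp h$,*

$$S\,T(j)\le CL(h+\Omega),\qquad \Omega\le Ch+(1+o(1))(s^++1/L)\,\Theta_{1/h}.$$

*Proof.* Let $\eta\asymp1/h$ and $f(y)=e^{-\eta(D-y)}$. Put $\zeta=-\log(q+pe^{-\eta})$ and $A=e^{\eta M-\zeta D}$. We have $0\le\zeta\le p\eta$, and $e^{-qx}-e^{-x}\le p/q$ for $x\ge0$. Hence, uniformly in $y\le D$,

$$Pf(y)=Ae^{-(\eta-\zeta)(D-y)}=Af(y)+O(p).$$

Applying (4) to $Z$ gives

$$\sum_{t\ge1}\beta^t\,\mathbb E\big[e^{\eta W_t}-1\big]=(A-1)\Theta_\eta+O(1).$$

Since $\eta M\to0$, the left side is $(1+o(1))\eta\Omega$. A Taylor expansion of $\zeta$ gives $\log A=\eta(s+x_\eta)$, where $x_\eta=(1+o(1))pD\eta/2$. In particular, $\log A\to0$. Therefore

$$\Omega=(1+o(1))(s+x_\eta)\Theta_\eta+O(h).$$

The choice $\eta=1/h$ proves the second claim.

For $\eta\in\{1/j,2/j\}$ we have $\Theta_\eta\ge e^{-2}T(j)$, and so $|s+x_\eta|\,T(j)\le C(h+\Omega)$. The two values of $x_\eta$ have order $1/L$, and so does their difference. By the triangle inequality,

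$$(|s|+1/L)\,T(j)\le C(h+\Omega).$$

Finally, $pM\,T(j)\le pM/(1-\beta)\le CM$. This proves the first claim. ∎

We can now compare an arbitrary policy for $D$ ADRs with the full information system of $K$ ADRs.

**Lemma 5.** *Let $K$ be an integer with $0\le D-K=O(h)$. There are a number $v\ge0$ and a nonincreasing function $g$ with values in $[0,1]$, vanishing for $y\ge K$, such that every policy satisfies*

$$\omega(K)-v\sum_{t\ge0}\beta^t\,\mathbb P(Y_t>K)\ \le\ \Omega^\pi\ \le\ \omega(K)+\sum_{t\ge1}\beta^t\,\mathbb E[W_t\,g(Y_t)]. \tag{8}$$

*Moreover:*

- *(a) $v\,T(j)\le C(h+j)$ for all integers $j\ge0$.*
- *(b) $v=o(M)$ and $v\,\omega(K)\le CLSh$.*
- *(c) $g(D-j)\,S\,T(j')\le CLh$ for integers $j,j'\asymp h$.*

*Proof.* Let $u$ be the solution of

$$u(y)=\beta Pu(\min\{y,K\})+(y-K)^+$$

obtained by iterating this contraction from $(y-K)^+$. With $X=\mathrm{Bin}(y,q)+M$, we have

$$Pf(y+1)-Pf(y)=q\,\mathbb E[f(X+1)-f(X)].$$

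By induction, $u$ is nonnegative and its increments are nondecreasing and lie in $[0,1]$. The increments equal $1$ from $K$ on. It follows that $\rho=u-\beta Pu$ vanishes for $y\le K$ and is nondecreasing. Applying (4) to $Z^K$ gives $u(K)=\Omega_K$, and hence $u(D)=\omega(K)$.

Put $v=\rho(D)$ and $g(y)=1-u(y+1)+u(y)$. Then $0\le\rho(Y_t)\le v\,\mathbf 1\{Y_t>K\}$, and

$$W_t(1-g(Y_t))\le u(Y_t+W_t)-u(Y_t)\le W_t.$$

So (8) follows from (4) with $f=u$.

(a) Let $f(y)=u(y+j)$. Since $u$ is 1-Lipschitz, $(f-\beta Pf)(y)\ge\rho(y+j)-pj$. Applying (4) to $Z$ gives

$$\omega(K)+j\ge v\,T(j)-\frac{pj}{1-\beta}+\Omega.$$

Lemma 3 gives $\omega(K)-\Omega\le Ch$, and (a) follows.

(b) We have $u(x)\ge u(D)+x-D$ for all $x$, so $Pu(D)\ge u(D)+s$. By Lemmas 3 and 4, and since $\Theta_{1/h}\le1/(1-\beta)$,

$$v\le(1-\beta)\omega(K)-\beta s\le(1+o(1))(s^++1/L)+Cph-\beta s.$$

This is at most $CLS$. It is also $o(M)$, because (A2) gives $-o(M)\le s\le M$. Next, (a) gives

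$$v\,\Theta_{1/h}\le\sum_{i\ge1}e^{1-i}\,v\,T(ih)\le Ch.$$

Using Lemma 4 again, $v\,\omega(K)\le v\,(Ch+CS\,\Theta_{1/h})\le CLSh$.

(c) We may assume that $D-j<K$. Let $K'=D-j-M$, and apply (4) with $f=u$ to $Z^{K'}$. The first sum vanishes, and the second involves only increments of $u$ below $D-j$. Thus

$$u(K')\le(1-g(D-j))\,\Omega_{K'}.$$

Now $u(K')\ge\omega(K)-(D-K')$ and $\Omega_{K'}=\omega(K')-(D-K')$. Hence

$$g(D-j)\,\Omega_{K'}\le\omega(K')-\omega(K)\le Ch.$$

Lemma 3 also gives $\Omega\le\Omega_{K'}$. So $g(D-j)(h+\Omega)\le Ch$, and the first claim of Lemma 4 completes the proof. ∎

### B. Lower bound for all policies

A recent failure leaves too little evidence to be singled out. A policy must therefore either carry a backlog of recent failures or waste many crews in finding them.

**Theorem 1.** *Under (A1)–(A3), every policy satisfies $\Omega^\pi\ge\omega(D-\ell)-o(\ell)$. Consequently,*

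$$V^*\le V^{\rm full}(D-\ell)+o(\ell/p).$$

*Proof.* Fix $\delta\in(0,1/8)$, and set

$$n_\kappa=\Big\lfloor\frac{\log(D/S)-4\delta L}{I_\kappa}\Big\rfloor,\qquad n=\max_\kappa n_\kappa,\qquad \ell'=p\sum_\kappa n_\kappa,\qquad K=D-\lfloor(1-2\delta)\ell'\rfloor.$$

Then $n_\kappa\asymp L$, $\ell'\asymp h$, and $|D-K-\ell|\le C\delta h$ with $C$ independent of $\delta$. In view of (8), we need to bound $\mathbb P(Y_t>K)$.

*Lucky repairs.* Put $r_0=p^\delta M/S$. Call a visit *lucky* if the visited ADR has failed although its odds are at most $r_0$. Given $\mathcal H_t$, an ADR with such odds is at most $r_0$ times as likely to be failed as to be working. Hence the expected number of lucky visits at time $t$ is at most $r_0\,\mathbb EW_t$.

*Odds of working ADRs.* Let $\bar R_{\kappa t}$ solve (2) with no visits and with the working readings at all times. These processes are independent across $\kappa$ and do not depend on the policy. If ADR $\kappa$ works during event $t$, then it has worked since its last visit, or since the start. So $R_{\kappa,t+1}\le\bar R_{\kappa,t+1}$.

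A working reading has $\mathbb Ee^{\xi/2}\le\alpha$. Therefore

$$\mathbb E\Big[\bar R_{\kappa,t+1}^{1/2}\ \Big|\ \mathcal F_{t-1}\Big]\le\big(\alpha\bar R_{\kappa t}^{1/2}+\sqrt p\big)/\sqrt q. \tag{9}$$

It follows that $\mathbb E\bar R_{\kappa t}^{1/2}\le C\sqrt p$, and so $\mathbb P(\bar R_{\kappa t}>p^{1-\delta})\le Cp^{\delta/2}$. By Hoeffding's inequality, the probability that more than $D/L$ ADRs have $\bar R_{\kappa t}>p^{1-\delta}$ is at most $e^{-D/L^2}\le p$.

*Hidden failures.* Fix $t\ge n$, and let $t_0=t-n$. Call ADR $\kappa$ *quiet* if it works during event $t_0$ and $\bar R_{\kappa,t_0+1}\le p^{1-\delta}$. This property is determined by $\mathcal F_{t_0}$. Call a quiet ADR *hidden* if all of the following hold.

1. Its first head after $t_0$ occurs at a time $\tau\in(t-n_\kappa,t]$.
2. $\bar R_{\kappa\tau}\le p^{1-2\delta}$.
3. The sums $\Xi_k$ over its failed readings from time $\tau$ on satisfy $|\Xi_k-kI_\kappa|\le L^{2/3}$ for all $k\le n_\kappa$.

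Given $\mathcal F_{t_0}$, the quiet ADRs are hidden independently of one another. The first condition has probability $(1-o(1))pn_\kappa$. Given $\tau$, the second holds with probability $1-o(1)$ by (9) and Markov's inequality. The third does so by Kolmogorov's inequality.

A hidden ADR fails at time $\tau$. By (2), until its next visit its odds at a time $\tau+k\le t$ are at most

$$q^{-n}(p^{1-2\delta}+np)\max_{0\le i\le k}e^{\Xi_k-\Xi_i}\le Cp^{1+2\delta}\,\frac DS\,e^{2L^{2/3}}\le r_0 .$$

So each hidden ADR either is failed during event $t$ or receives a lucky visit in $(t_0,t]$.

*Conclusion.* Let $j=D-K+Mn=O(h)$. Suppose that $N_{t_0}\le j$ and that at most $D/L$ ADRs have $\bar R_{\kappa,t_0+1}>p^{1-\delta}$. Then all but $o(D)$ ADRs are quiet. By Chebyshev's inequality, at least $(1-\delta)\ell'$ ADRs are hidden, with conditional probability $1-o(1)$.

If $Y_t>K$, then $N_t<(1-2\delta)\ell'$ and $N_{t_0}\le N_t+Mn\le j$. If in addition $(1-\delta)\ell'$ ADRs are hidden, there are at least $\delta\ell'$ lucky visits in $(t_0,t]$. By Markov's inequality,

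$$\mathbb P(Y_t>K)\le p+o(1)\,\mathbb P(N_{t_0}\le j)+\frac{r_0}{\delta\ell'}\sum_{i=t_0+1}^t\mathbb EW_i.$$

Summing over $t$, and bounding the first $n$ terms by one, we obtain

$$\sum_{t\ge0}\beta^t\,\mathbb P(Y_t>K)\le CL+o(1)\,T(j)+\frac{Cp^\delta}{\delta S}\,\Omega^\pi.$$

Suppose that $\Omega^\pi\le\omega(K)$. By Lemma 5(a) and (b), the product of $v$ and the right side is at most $o(h)+Cp^\delta Lh/\delta=o(h)$. So (8) gives $\Omega^\pi\ge\omega(K)-o(h)$. This inequality is trivial if $\Omega^\pi>\omega(K)$.

By Lemma 3, $\omega(K)\ge\omega(D-\ell)-C\delta h$. Since $\delta$ is arbitrary, the first claim follows. The second follows from (6) and (7), because $M=o(\ell)$. ∎

### C. Performance of the Whittle-index policy

The next theorem shows that the bound of Theorem 1 is attained.

**Theorem 2.** *Under (A1)–(A3), the Whittle-index policy with the exact beliefs (2) satisfies*

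$$V^{\rm W}\ge V^{\rm full}(D-\ell)-o(\ell/p).$$

*Proof.* Fix $\delta\in(0,1/8)$, and set

$$\varepsilon_1=p^\delta S/M,\qquad\varepsilon_2=p^2,\qquad\Delta=\delta pDL/I,\qquad K=D-\lceil\ell+3\Delta\rceil.$$

Then $\varepsilon_2\le\varepsilon_1=o(1)$ and $\Delta\asymp\delta h$. We will show that

$$\sum_{t\ge1}\beta^t\,\mathbb E[W_t\,g(Y_t)]=o(h). \tag{10}$$

By (8) and Lemma 3, the waste is then at most $\omega(D-\ell)+C\delta h+o(h)$, with $C$ independent of $\delta$. The theorem follows from (6) and (7) on letting $\delta\to0$.

*Faint failures.* Fix $t\ge1$. For $0\le k<t$, call the pair $(\kappa,k)$ *$\varepsilon$-faint* if the coin of $\kappa$ shows heads at time $t-k$ and the sum of $\xi$ over its failed readings at times $t-k,\dots,t-1$ is less than $\log\frac1{p\varepsilon}$.

Suppose that ADR $\kappa$ is failed just before the visits at time $t$, and that $b_{\kappa t}>\varepsilon$. If it last failed at time $t-k$, then (2) shows that $(\kappa,k)$ is $\varepsilon$-faint. Note that every $\varepsilon_1$-faint pair is $\varepsilon_2$-faint.

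Let $n=\lceil C_1L\rceil$. Let $\mathcal E_t$ be the event that at least $M$ pairs with $k\ge n$ are $\varepsilon_2$-faint, or that more than $2pDn$ coins show heads at times in $(t-n,t]$. By (1), Markov's inequality and the Chernoff bound,

$$\mathbb P(\mathcal E_t)\le Cp^{-3/2}\alpha^n+e^{-pDn/3}\le p$$

for a large enough constant $C_1$.

Let $J_t$ be the number of ADRs that belong to an $\varepsilon_1$-faint pair with $k<n$. It is a sum of independent indicators, and it is independent of $\mathcal F_{(t-n)^+}$. Put

$$x=\log\frac1{p\varepsilon_1}=\log(D/S)+\delta L+O(1).$$

Chebyshev's inequality gives $\mathbb P(\Xi_k<x)=o(1)$ uniformly for $x/I_\kappa+L^{2/3}\le k<n$. Hence

$$\mathbb EJ_t\le p\sum_\kappa\big(x/I_\kappa+o(L)\big)=\ell+\Delta+o(h).$$

By the Chernoff bound, there is a constant $\delta'\in(0,\delta]$ such that

$$M\,\mathbb P(J_t>\ell+2\Delta)\le Me^{-\delta'ML}\le p^{\delta'}. \tag{11}$$

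*Three cases.* Let $U_i$ be the number of ADRs with $b_{\kappa t}\le\varepsilon_i$. Then $U_2\le U_1$, and both are determined by $\mathcal H_t$. Put $j=2M+\lceil2pDn\rceil\asymp h$. Outside $\mathcal E_t$, counting the failed ADRs gives

$$U_2<M\ \Rightarrow\ N_t\le j,\qquad\qquad U_1<M\ \Rightarrow\ N_t\le2M+J_t.$$

Write $\bar g=g(D-j)$ and $\mathcal C_t=\{N_{(t-n)^+}\le j+Mn\}$. If $N_t\le j$, then $g(Y_t)\le\bar g$ and $\mathcal C_t$ occurs. We split $\mathbb E[W_t\,g(Y_t)]$ into three parts.

1. The event $\{U_2\ge M\}$ contributes at most $CLMp^2$, by Corollary 1.

2. The event $\{U_2<M\le U_1\}$ has probability at most $\mathbb P(\mathcal C_t)+p$. On it, $W_t\,g(Y_t)\le\bar g\,W_t+M\mathbf 1_{\mathcal E_t}$. By Corollary 1, it contributes at most $CLp^\delta S\,\bar g\,(\mathbb P(\mathcal C_t)+p)+Mp$.

3. On $\{U_1<M\}\setminus\mathcal E_t$, the inequality $g(Y_t)>0$ forces $N_t>\ell+3\Delta$. Since $2M\le\Delta$, it also forces $J_t>\ell+2\Delta$. By (11) and the independence of $J_t$ and $\mathcal C_t$, the event $\{U_1<M\}$ contributes at most $p^{\delta'}\bar g\,\mathbb P(\mathcal C_t)+Mp$.

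Altogether,

$$\mathbb E[W_t\,g(Y_t)]\le CLp^{\delta'}S\,\bar g\,\mathbb P(\mathcal C_t)+CMp.$$

Since $T\ge1$, we have

$$\sum_{t\ge1}\beta^t\,\mathbb P(\mathcal C_t)\le n+T(j+Mn)\le CL\,T(j+Mn).$$

By Lemma 5(c), the sum in (10) is at most $CL^3p^{\delta'}h+CM=o(h)$. ∎

## IV. Comparison with the full and slow information policies

Theorems 1 and 2 show that the noise costs as much as the loss of $\ell$ devices. In this section we compute what these devices are worth.

### A. Marginal value of an ADR

Let $D_0=M/p$ be the critical fleet size. Define

$$F_k(z)=\int_0^\infty r^ke^{zr-r^2/4}\,dr,\qquad\psi(z)=\frac a{1+a}\,\frac{F_{a-1}(z)F_{a+1}(z)}{F_a(z)^2},$$

$$\bar\psi=\frac1\ell\int_{D-\ell}^D\psi\Big(\frac{y-D_0}{\sqrt{D_0}}\Big)\,dy .$$

**Lemma 6.** *The function $\psi$ is positive and continuous, with $\psi(-\infty)=1$ and $\psi(+\infty)=a/(1+a)$. Moreover,*

$$\omega(D-\ell)-\omega(D)=(1+o(1))\,\frac{1+a}a\,\bar\psi\,\ell.$$

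*Proof.* Let $\Pi(r)=\prod_{k\ge0}(1+q^kr)$, which grows faster than any power of $r$. The function

$$\varphi(y)=\int_0^\infty r^{a-1}(1+r)^y\,\Pi(r)^{-M}\,dr$$

is smooth, increasing and convex. Since $\Pi(r)=(1+r)\Pi(qr)$,

$$P\varphi(y)=\int_0^\infty r^{a-1}(1+qr)^y\,\Pi(qr)^{-M}\,dr=q^{-a}\varphi(y).$$

Thus $\varphi=\beta P\varphi$. Applying (4) to $Z^K$ and using $W_t\le M$, we get

$$\varphi'(K)\,\Omega_K\le\varphi(K)\le\varphi'(K+M)\,\Omega_K.$$

Put $\chi=\varphi/\varphi'$. The first inequality says that $\Omega_K\le\chi(K)$. Apply the second at $K-M$, and use $\varphi(K-M)\ge\varphi(K)-M\varphi'(K)$. With Lemma 3, this gives

$$\chi(K)\le\Omega_{K-M}+M\le\Omega_K+CM$$

for $M\le K\le D$. Since $1-\chi'=\varphi\varphi''/(\varphi')^2$, we conclude that

$$\omega(D-\ell)-\omega(D)=\int_{D-\ell}^D\frac{\varphi\varphi''}{(\varphi')^2}\,dy+O(M). \tag{12}$$

To evaluate the integrand, define

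$$G(x)=M\sum_{k\ge1}\big[\log(1-q^k+q^ke^x)-q^kx\big],\qquad x\ge0.$$

Then $\Pi(e^x-1)^M=e^{D_0x+G(x)}$ and $G(0)=G'(0)=0$. Also,

$$G''(x)=M\sum_{k\ge1}\frac{t_k}{(1+t_k)^2},\qquad t_k=\frac{q^ke^x}{1-q^k}.$$

Each term is at most $\min\{t_k,1/t_k\}$, and $t_{k+1}\le qt_k$. So $G''\le2D_0$. At least $1/(2p)$ indices have $q^ke^x\in[\frac14,\frac12]$, and these have $t_k\in[\frac14,1]$. So $G''\ge D_0/C$. Finally, $G''(0)=D_0q/(1+q)$ and $e^{-x}\le G''(x)/G''(0)\le e^x$.

In the integral for $\varphi$, replace the variable by $e^x-1$ and then write $x=r/\sqrt{D_0}$. With $z=(y-D_0)/\sqrt{D_0}$, we obtain for $i=0,1,2$

$$\varphi^{(i)}(y)=D_0^{-(a+i)/2}\int_0^\infty r^{a-1+i}e^{zr-H(r)}\,dr,\qquad H(r)=G(x)-x-(a-1)\log\frac{e^x-1}x.$$

The last logarithm is the cumulant generating function of the uniform law on $[0,1]$, so its first two derivatives are bounded. Hence $H(0)=0$, $H'(0)=o(1)$, $1/C\le H''\le C$, and $H(r)\to r^2/4$ for each $r$.

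Consider any sequence with $p\to0$ along which $z$ converges in $[-\infty,\infty]$.

- If the limit $z_\infty$ is finite, the three integrals converge to $F_{a-1+i}(z_\infty)$ by dominated convergence.
- If $z\to-\infty$, rescale $r$ by $|z|$. By dominated convergence, the integrals are asymptotic to $\Gamma(a+i)|z|^{-a-i}$. So $\varphi\varphi''/(\varphi')^2\to(1+a)/a$.
- If $z\to+\infty$, the maximizer $r^*$ of $zr-H(r)$ tends to infinity. The ratio of $e^{zr-H(r)}$ to its maximum lies between $e^{-C(r-r^*)^2}$ and $e^{-(r-r^*)^2/C}$. The integrals are therefore asymptotic to $(r^*)^{a-1+i}\int_0^\infty e^{zr-H(r)}dr$. So $\varphi\varphi''/(\varphi')^2\to1$.

The last two arguments also apply to $H(r)=r^2/4$, and give the limits of $\psi$. It follows that $\varphi\varphi''/(\varphi')^2-\frac{1+a}a\psi(z)\to0$ uniformly in $y$. The function $\psi$ is bounded away from zero and $M=o(\ell)$, so (12) proves the lemma. ∎

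### B. Relative gap

**Theorem 3.** *Assume (A1)–(A3). Let $V$ be either $V^*$ or $V^{\rm W}$, the latter with exact beliefs. Let $\bar V$ be either $V^{\rm full}(D)$ or $V^{\rm slow}$. Then*

$$\frac{\bar V-V}{\bar V}=(1+o(1))\,\bar\psi\,\frac pI\,\log\frac{D}{1+|M-pD|+pM}. \tag{13}$$

*In particular, $(V^*-V^{\rm W})/(\bar V-V^{\rm W})\to0$.*

*Proof.* Theorems 1 and 2 give $V=V^{\rm full}(D-\ell)+o(\ell/p)$. Note that $\theta/(1-\beta)\to(1+a)/a$. By (7) and Lemmas 3 and 6,

$$\bar V-V=(1+o(1))\,\frac{\lambda\bar\psi\ell}{1-\beta}.$$

By Lemma 4 and (A2), $(1-\beta)\Omega\le s+o(M)$. So (7) gives $\bar V\ge(1-o(1))\lambda D/(1-\beta)$. Clearly $\bar V\le\lambda D/(1-\beta)$. The relative gap is therefore $(1+o(1))\bar\psi\ell/D$, which is (13). ∎

We conclude by evaluating (13) in the main regimes.

**Corollary 2.** *Under (A1)–(A3), the relative gap in (13) equals $(\Lambda+o(1))\,pL/I$, where $\Lambda$ is as follows.*

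1. *If $\limsup pD/M<1$, then $\Lambda=1$.*
2. *If $pD=M=p^{-\gamma+o(1)}$ with $0\le\gamma<1$, then*
$$\Lambda=(1+\gamma)\,\frac{\Gamma(1+\frac a2)^2}{\Gamma(\frac{1+a}2)\,\Gamma(\frac{3+a}2)}.$$
3. *If $pD=M\ge1/p$, then $\Lambda=2$.*
4. *If $M\ge1/p$ and $1-pD/M=p^{\gamma+o(1)}$ with $0\le\gamma<1$, then $\Lambda=1+\gamma$.*

*Proof.* In the four cases, $\log(D/S)/L$ tends to $1$, $1+\gamma$, $2$ and $1+\gamma$, respectively.

In cases 1 and 4, $(D-D_0)/\sqrt{D_0}\to-\infty$, so $\bar\psi\to1$. In cases 2 and 3, $D=D_0$ and $\ell/\sqrt{D_0}\asymp L\sqrt{pM}$. This ratio tends to infinity in case 3, so again $\bar\psi\to1$. It tends to zero in case 2, so $\bar\psi\to\psi(0)$. The value of $\psi(0)$ follows from $F_k(0)=2^k\,\Gamma(\frac{k+1}2)$. ∎

For fixed $M$ and $a=2$, case 2 gives $\Lambda=8/(3\pi)$. Cases 3 and 4 have a consequence for staffing. In a critically loaded fleet with $M\ge1/p$, hiring a fraction $1/L$ more crews asymptotically halves the gap. With the number of crews unchanged, no policy reduces the gap of the Whittle-index policy by a constant fraction.

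### C. Problem parameters and available information

The four observation models of [1] use $m$ Gaussian readings per event with noise variance $\sigma^2$. The load-shed is either $\nu_0$ or normal with mean $\nu_0$ and precision $\eta_0$. The clocks either agree or differ by a uniform offset of at most $d$ readings. The load-shed and the offset are drawn afresh at each event, and $Q_{\kappa1}$ is the resulting mixture density.

Assumption (A3) holds in all four models when $m$ and $d$ are fixed and $\nu_0/\sigma$ and $\eta_0\sigma^2$ range over compact subsets of $(0,\infty)$. Indeed, $|\xi|$ is bounded by a quadratic function of the standardized readings. Also, $\int\sqrt{Q_{\kappa0}Q_{\kappa1}}$ is continuous in the parameters and less than one.

With synchronized clocks,

$$I_\kappa=\frac12\Big[\log(1+x)+\frac{1+m\nu_0^2/\sigma^2}{1+x}-1\Big],\qquad x=\frac m{\eta_0\sigma^2},$$

where $x=0$ for a deterministic load-shed. A clock mismatch replaces $Q_{\kappa1}$ by a mixture of distinct densities, each with this divergence. By strict convexity, it lowers $I_\kappa$. Theorem 3 shows that noise, random load-shed and clock mismatch affect the leading term of the gap only through $I$.

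Theorem 1 covers every policy, including the discretized and variational implementations of [1]. Theorem 2 concerns exact beliefs and exact indices, and makes no claim about those approximations.

## V. Conclusions

In this paper, we determined the leading term of the loss that noisy meters cause in ADR repair scheduling, under the rare-failure assumptions (A1)–(A3). The loss equals the value of $\ell$ fully observed devices. No policy avoids it, and the Whittle-index policy with exact beliefs loses no more to leading order. Below critical load the loss agrees with the detection delay of a single device. At critical load the competition for crews changes the constant, and doubles it when $M\ge1/p$. We have not treated loads bounded above and away from one on the overloaded side, repair costs of order $1/p$, or lower-order terms.
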